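# What Kernel Quantile Regression Leaves Unread: Finite-Sample Tests of Hypotheses Suggested by the Fit

Claude

*Autonomous unpublished manuscript*

Kernel quantile regression (KQR) uses the responses that it does not interpolate only through the signs of their residuals. We ask whether the information left in these responses can test hypotheses that the fit itself suggests. For fixed inputs and independent responses with densities, we obtain three results. (1) We find the exact conditional law of the data after an adaptive exploration of solution paths and their SIC and GACV curves. (2) We construct permutation tests that hold their level in finite samples on any region chosen from that exploration, with no data held out and no noise added. The null hypothesis may be that the responses in the region are identically distributed or, if the errors share an unknown log-concave density, that the quantile function is monotone there. (3) In a smooth location model, with uniformly consistent fits and a subexponential list of candidate hypotheses, the test with efficient scores attains the best possible local efficiency. For normal errors, this is the efficiency of a fresh sample 36% as large as the original when the median is fitted, and 66% as large when the 10% quantile is fitted.

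KEY WORDS: Permutation test; Quantile regression; Selective inference; Solution path; Truncated data.

## 1. INTRODUCTION

A fitted quantile surface often shows an unexpected rise or dip, and one would like to know whether the feature is real. An ordinary test is invalid, because the same data suggested the hypothesis.

Given data $(x_1,y_1),\dots,(x_n,y_n)$ and a reproducing kernel Hilbert space $\mathcal H_K$, kernel quantile regression (KQR) minimizes

$$\sum_{i=1}^n\rho_\tau(y_i-f(x_i))+\frac\lambda2\|f_1\|_{\mathcal H_K}^2,\qquad f=\beta_0+f_1,\tag{1}$$

where $\rho_\tau(r)=r\{\tau-1(r<0)\}$. Li, Liu, and Zhu (2007) divided the observations into the sets $\mathcal E$ (the elbow), $\mathcal L$ and $\mathcal R$ with zero, negative and positive residuals. They traced the solution as $\lambda$ decreases and proved that the divergence of the fit is $|\mathcal E|$. Writing $T$ for the first term of (1) at the solution, they selected $\lambda$ by the Schwarz information criterion or by generalized approximate cross-validation,

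$$\mathrm{SIC}=\ln\frac Tn+\frac{\ln n}{2n}|\mathcal E|,\qquad \mathrm{GACV}=\frac{T}{n-|\mathcal E|}.\tag{2}$$

Their divergence formula counts the responses to which the fit is sensitive. Our question concerns the other responses. *After the path has been computed, tuned and inspected, how much information do they still hold, and can it be used to test what was seen?*

For penalized least squares with a positive definite kernel matrix, nothing remains, because the fitted values determine the responses. For KQR we show the following.

- Given an adaptive exploration of fits and criteria, the responses lying above or below all the fits are independent truncated variables, conditioned on two sums.
- Rearranging these responses gives finite-sample tests of homogeneity and, under a common log-concave error density, of monotonicity. The region and the trend may depend on the exploration in any way.
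- In a smooth location model with uniformly consistent fits, the information that remains per observation is
$$J_\tau=I-\frac{p(0)^2}{\tau(1-\tau)},\tag{3}$$
where $p$ is the error density, centered at its $\tau$-quantile, and $I$ is its Fisher information. Under the conditions of Section 4, our test recovers this amount, and no test that is valid given the fit recovers more.

Existing approaches need advance planning, a parametric model, or a multiplicity correction. Sample splitting (Cox 1975), masking (Lei and Fithian 2018) and added noise (Tian and Taylor 2018; Leiner, Duan, Wasserman, and Ramdas 2025) must be arranged before the analyst looks, and they alter what is fitted. The methods of Wang, Panigrahi, and He (2024) for quantile regression, and of Perry, Panigrahi, and Witten (2026) for penalized M-estimators, are randomized and asymptotic. The exact conditional methods of Lee, Sun, Sun, and Taylor (2016) and Fithian, Sun, and Taylor (2014) use a parametric model and a specified selection event. Multiscale rank tests (Dümbgen 2002) are distribution-free, but their critical values pay for every candidate region. Our tests can be applied afterward to the ordinary full-data fit.

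Several ingredients come from earlier work. Koenker and Bassett (1978) observed that a regression quantile is unchanged when responses move without crossing it. Theorem 1 is analogous to the spatial Markov property of Poisson hulls (Last and Molchanov 2022). Rank and permutation methods for truncated data are due to Bhattacharya, Chernoff, and Yang (1983), Tsai (1990), and Efron and Petrosian (1992). Leftover Fisher information was introduced by Fithian et al. (2014). To our knowledge, it has not been noticed that a tuned quantile regression path produces such truncated data, or that they support efficient selective inference.

The simplest case shows the idea. Take $n=7$, $\tau=.5$ and $\lambda=\infty$, so that the fit is the sample median. It reveals one response, and it tells us which three lie above and which three lie below. If the responses are identically distributed, the $3!\times3!$ rearrangements within the two groups remain equally likely. All of them give the same fit, SIC and GACV. A trend noticed in the signs can therefore be tested on the magnitudes.

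Section 2 derives the conditional law, and Section 3 constructs the tests. Section 4 treats power and confidence intervals, Section 5 evaluates (3), and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. THE UNREAD RESPONSES

### 2.1 Problem Setup

The inputs are fixed, and the $y_i$ are independent with Lebesgue densities $p_i$. We fix versions of these densities, using translates of one version when two laws are translates of each other.

A *setting* is a triple $\omega=(K,\tau,\lambda)$ with $0<\tau<1$ and $0<\lambda\le\infty$, where $\lambda=\infty$ forces $f_1=0$. The component $f_1$ of the minimizer of (1) is unique. When the intercept is not unique, we take the smallest one. This defines the fit $\hat f_\omega$.

The *report* at $\omega$ consists of $\hat f_\omega$, the sets $\mathcal E,\mathcal L,\mathcal R$, the sum of the positive residuals, and the sum of the negative residuals. It determines both criteria in (2).

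An *exploration* assigns to each response vector $y$ a nonempty set $\Omega(y)$ of settings, subject to one condition:

$$\text{if $y'$ and $y$ give the same report at every }\omega\in\Omega(y),\text{ then }\Omega(y')=\Omega(y).\tag{4}$$

Thus decisions about what to examine may depend only on what is examined. For example, one may follow the median path until 30 points are on the elbow, inspect the SIC curve, and then decide to try another kernel or two further quantiles.

Define the envelopes

$$a_i=\inf_{\omega\in\Omega(y)}\hat f_\omega(x_i),\qquad b_i=\sup_{\omega\in\Omega(y)}\hat f_\omega(x_i),\tag{5}$$

which we assume to be Borel functions of $y$. They divide the sample into three sets:

- $\mathcal U=\{i:y_i>b_i\}$ (above every fit)
- $\mathcal D=\{i:y_i<a_i\}$ (below every fit)
- $\mathcal M=\{i:a_i\le y_i\le b_i\}$ (treated as read).

Put

$$W=\Big(a,\ b,\ \mathcal U,\ \mathcal D,\ (y_i)_{i\in\mathcal M},\ \sum_{\mathcal U}y_i,\ \sum_{\mathcal D}y_i\Big).$$

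### 2.2 The Conditional Distribution

The first lemma is a global counterpart of the local stability in lemma 3 of Li et al. (2007).

**Lemma 1.** Let $\hat f$ be the fit to $y$ at some setting. If $y_i'-\hat f(x_i)$ and $y_i-\hat f(x_i)$ have the same sign in $\{-1,0,1\}$ for every $i$, then $\hat f$ is also the fit to $y'$.

**Lemma 2.** The set $C(W)$ of vectors $y'$ with the same value of $W$ as $y$ is described by

$$\begin{gathered}y'_i=y_i\ (i\in\mathcal M),\qquad y'_i>b_i\ (i\in\mathcal U),\qquad y'_i<a_i\ (i\in\mathcal D),\\ \sum_{\mathcal U}y_i'=\sum_{\mathcal U}y_i,\qquad \sum_{\mathcal D}y_i'=\sum_{\mathcal D}y_i.\end{gathered}\tag{6}$$

All these vectors have the same explored settings and the same reports. Any Borel function of $y$ that is constant on each $C(W)$ is a Borel function of $W$.

Every choice made from the reports is therefore a function of $W$. We never need to know which function.

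**Theorem 1.** Given $W$, the vector $y$ has density proportional to $\prod_{i\in\mathcal U\cup\mathcal D}p_i(y_i)$ on $C(W)$, with respect to Lebesgue measure on the affine hull of $C(W)$. The same holds if the two sums are omitted throughout, from the reports, from $W$ and from (6). In that case the responses in $\mathcal U\cup\mathcal D$ are conditionally independent.

## 3. TESTS AFTER THE EXPLORATION

### 3.1 The Hypotheses

A hypothesis is specified by a region $A\subset\{1,\dots,n\}$, trend scores $z_i$, and offsets $g_i$. All three may be arbitrary measurable functions of $W$. Write $e_i=y_i-g_i$ and $q_i(v)=p_i(v+g_i)$. The null hypothesis states that these densities do not increase with $z$ in likelihood ratio order:

$$q_i(v')q_j(v)\ge q_i(v)q_j(v')\quad\text{whenever } i,j\in A,\ z_i<z_j,\ v<v'.\tag{7}$$

Two cases are of most interest.

*Case 1: Homogeneity.* The $q_i$, $i\in A$, are all equal. Their common form is unrestricted.

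*Case 2: Monotonicity.* On $A$ we have $y_i=f^*(x_i)+\epsilon_i$, where the errors have a common unknown log-concave density, and $f^*(x_i)-g_i\ge f^*(x_j)-g_j$ whenever $z_i<z_j$. Log-concave location families have monotone likelihood ratios, so (7) holds.

For a scalar input, the choice $z_i=x_i$, $g_i=0$ tests whether an apparent rise is real. The choice $g_i=sx_i$ tests whether the slope exceeds $s$ somewhere in the region, and $s$ may itself be read off the fit.

### 3.2 The Permutation Test

Choose, as functions of $W$, thresholds $a_i'\le a_i-g_i$ and $b_i'\ge b_i-g_i$. Equality retains the most observations. Define the two blocks

$$A^+=\{i\in A:e_i>b_i'\}\subset\mathcal U,\qquad A^-=\{i\in A:e_i<a_i'\}\subset\mathcal D.$$

Choose a function $\varphi$, which may depend on $W$ and on the unordered values $e_i$, $i\in A$. The test statistic is

$$Z=\sum_{i\in A^+\cup A^-}z_i\,\varphi(e_i).\tag{8}$$

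A rearrangement of the $e_i$ within each block is *admissible* if it preserves the inequalities that define the blocks. The p value $P$ is the fraction of admissible rearrangements whose statistic is at least $Z$.

Several disjoint regions may be chosen from $W$ and tested together. Let $\mathcal G$ be generated by $W$, all the blocks, the unordered values of $e$ in each block, and the responses outside the blocks.

**Lemma 3.** Given $\mathcal G$, the arrangements in different blocks are independent. Within a block, each admissible arrangement has probability proportional to $\prod_i q_i(e_i)$.

The next lemma shows that homogeneity is least favorable within (7), even though the truncation points differ between observations.

**Lemma 4.** Suppose that (7) holds and $\varphi$ is nondecreasing. In each block, $\sum z_i\varphi(e_i)$ is stochastically no larger under the law in Lemma 3 than under the uniform law on admissible arrangements.

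**Theorem 2.** Consider any exploration and any disjoint regions chosen from $W$. Call a region *null* if it satisfies (7) and its $\varphi$ is nondecreasing, or if it is homogeneous and $\varphi$ is arbitrary. Then, for almost every $W$, each null region satisfies

$$\Pr(P\le\alpha\mid W)\le\alpha,\qquad 0<\alpha<1.$$

The procedure of Benjamini and Hochberg (1995), applied at level $\alpha$ to the p values of the regions, has false discovery rate at most $\alpha$ given $W$.

The theorem holds for every $n$, design and kernel. It does not require the fits to be accurate.

### 3.3 Computational Cost

To draw a uniform admissible arrangement of $A^+$, take its values in increasing order. Give each value to an index chosen uniformly among the unused indices whose threshold lies below it. The block $A^-$ is treated symmetrically. The proof of Lemma 4 verifies this rule.

After one sort, each draw costs $O(|A|)$ operations, and no refitting is needed. With $N$ draws $Z_k^*$, the Monte Carlo p value $(1+\#\{k:Z_k^*\ge Z\})/(N+1)$ is also valid, because it is valid under the uniform law and nonincreasing in $Z$.

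## 4. ASYMPTOTIC THEORY

### 4.1 Local Power

In this section $\tau$ and the error density are fixed, and everything else may vary with $n$. For a hypothesis $(A,z,g)$, let $\mu$ be the average of $f^*(x_i)-g_i$ over $A$, and put

$$\delta_i=f^*(x_i)-g_i-\mu,\qquad \gamma=\sum_Az_i\delta_i.$$

We use two assumptions.

- **Assumption A.** The model is $y_i=f^*(x_i)+\epsilon_i$. The errors are iid with positive density $p$ and $\tau$-quantile 0. The score $\ell=-p'/p$ has bounded first and second derivatives and is not constant on any half-line.
- **Assumption B.** The hypothesis is selected, as a function of $W$, from a nonrandom list of size $\exp\{o(m_n)\}$. Every region in the list has at least $m_n\to\infty$ points. The trend scores satisfy $\sum_Az_i=0$, $\sum_Az_i^2=1$ and $\max_A|z_i|\le C|A|^{-1/2}$ for a constant $C$. The selected alternative is local, meaning that $|A|^{1/2}\max_A|\delta_i|=O_p(1)$.

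Normal, logistic and $t$ errors satisfy Assumption A. Write $I=E\ell(\epsilon)^2$ and

$$J(t_-,t_+)=\Pr(\epsilon<t_-)\operatorname{var}\{\ell(\epsilon)\mid\epsilon<t_-\}+\Pr(\epsilon>t_+)\operatorname{var}\{\ell(\epsilon)\mid\epsilon>t_+\}.$$

This function is positive and continuous, and $J(0,0)=J_\tau$. We measure the accuracy of the explored fits by

$$\Delta=\max_i\max\{|a_i-f^*(x_i)|,\ |b_i-f^*(x_i)|\}.$$

For the power calculation we use the constant thresholds $a'=\min_A(a_i-g_i)$ and $b'=\max_A(b_i-g_i)$. Let $\Phi$ be the standard normal distribution function, and let $u_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** Suppose that Assumptions A and B hold, that $\Delta=O_p(1)$, and that

$$|A|^{-1}\sum_A\{\varphi(e_i)-\ell(e_i-\mu)\}^2=o_p(1).\tag{9}$$

Then

$$\Pr(P\le\alpha\mid W)=\Phi\big(\gamma\,J(a'-\mu,\,b'-\mu)^{1/2}-u_\alpha\big)+o_p(1).\tag{10}$$

If $\Delta=o_p(1)$, the right side is $\Phi(\gamma J_\tau^{1/2}-u_\alpha)+o_p(1)$.

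Condition (9) holds for $\varphi=\ell(\cdot-\hat\mu)$, where $\hat\mu$ is the sample $\tau$-quantile of the $e_i$ in $A$. For normal errors this gives the same test as $\varphi(e)=e$, so the variance need not be known. The size of the list does not appear in (10).

The constant $J_\tau$ cannot be improved, even if the error density is known, the hypothesis is nonrandom, and only one fit is inspected.

**Theorem 4.** Suppose that Assumption A holds. Let $(A,g)$ be nonrandom, with $\max_A|\delta_i|\to0$ and $\sum_A\delta_i^2\to\gamma_0^2$, where $0<\gamma_0<\infty$. Let $\omega$ be a nonrandom setting with $\max_A|\hat f_\omega(x_i)-f^*(x_i)|=o_p(1)$. Let $\mathcal F$ be generated by its fitted values and its sets $\mathcal E,\mathcal L,\mathcal R$.

(a) If a test has level $\alpha$ given $\mathcal F$ when $f^*(x_i)$ is replaced on $A$ by $g_i+\mu$, then its power is at most $\Phi(\gamma_0J_\tau^{1/2}-u_\alpha)+o(1)$.

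(b) If a test has level $\alpha$ given $\mathcal F$ for all densities $p_i$ under which the $e_i$, $i\in A$, have a common $\tau$-quantile, then its power is at most $\alpha+o(1)$.

Theorem 3 attains the bound in (a) when $z$ is a positive multiple of $\delta$ and $\Delta=o_p(1)$. Part (b) explains why our hypotheses compare whole distributions. When only the $\tau$-quantile is constrained, the fit has already used all of the first-order information.

### 4.2 Confidence Intervals

If $p$ is known, the unread responses also give intervals for linear functionals of $f^*$. Let $m_\pm$ and $v_\pm$ be the mean and variance of $\ell(\epsilon)$ given $\pm\epsilon>0$. Define

$$\tilde y_i=\begin{cases}b_i+\{\ell(y_i-b_i)-m_+\}/v_+,&i\in\mathcal U,\\ a_i+\{\ell(y_i-a_i)-m_-\}/v_-,&i\in\mathcal D,\\ y_i,&i\in\mathcal M.\end{cases}$$

**Theorem 5.** Suppose that Assumption A holds and that the two sums are omitted, as in the second part of Theorem 1. Let $c\in\mathbb R^n$ be any measurable function of $W$, and put $s^2=\sum_{\mathcal U}c_i^2/v_++\sum_{\mathcal D}c_i^2/v_-$. On the event $\{\Delta\le1,\ s>0\}$,

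$$\begin{aligned}&\sup_t\Big|\Pr\Big(\sum_ic_i\{\tilde y_i-f^*(x_i)\}\le ts\ \Big|\ W\Big)-\Phi(t)\Big|\\&\qquad\le C\Delta+\frac Cs\Big(\max_i|c_i|+\Delta^2\sum_i|c_i|+\Delta\sum_{\mathcal M}|c_i|\Big),\end{aligned}\tag{11}$$

where $C$ depends only on $p$.

Omitting the sums excludes SIC and GACV from this theorem. Tuning by $T$ plus a fixed multiple of $|\mathcal E|$ is still allowed, because differences of $T$ along a path remain functions of $W$.

### 4.3 The Envelopes of the Path

It remains to bound $\Delta$. Fix a kernel, and suppose that $f^*=\beta^*+f_1^*$ with $\|f_1^*\|_{\mathcal H_K}\le B$. Let $S$ be the hat matrix of least squares with penalty $\lambda_0\|f_1\|_{\mathcal H_K}^2$ and a free intercept. Put $d=\operatorname{tr}S$ and $h=\max_iS_{ii}$.

**Lemma 5.** Suppose that Assumption A holds and that all explored fits use this kernel and the level $\tau$.

(a) If the explored values of $\lambda$ lie in a nonrandom interval $[\lambda_0,\lambda_1]$ and $h(d+\lambda_1B^2)\to0$, then $\Delta^2=O_p\{h(d+\lambda_1B^2)\}$.

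(b) If $K(x,x)\le\kappa^2$ and every explored fit has $\|\hat f_1\|_{\mathcal H_K}\le B'$, then $\Delta\le2\kappa(B+B')+o_p(1)$.

For bounded $\kappa$ and $B$, part (b) and Theorem 3 show that a nonvanishing fraction of the information survives inspection of the whole path from $\lambda=\infty$ up to any fixed norm.

As an example of part (a), take $x_i=i/n$ and the cubic spline kernel used by Li et al. (2007), whose squared norm dominates $\int_0^1f''^2$. Let $B$ be fixed, let $1\le\lambda_0\le n$, and put $w=(\lambda_0/n)^{1/4}$. On an interval of length $w$, a function $f$ is within $w^{3/2}\|f''\|_2$ of a linear function. The largest absolute value of a linear function on equally spaced points is at most a constant times its root mean square. Hence

$$f(x_i)^2\le\frac C{nw}\Big\{\sum_jf(x_j)^2+\lambda_0\int_0^1 f''^2\Big\}.$$

This gives $h\le C/(nw)$ and $d\le nh\le C/w$. Thus $\Delta=o_p(1)$ for the range $1\le\lambda\le n^{.7}$, which contains the rate-optimal order $n^{1/5}$. The full constant $J_\tau$ is retained after SIC or GACV is minimized over this range.

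If instead $\lambda_0$ and $\lambda_1$ both have order $n^{1/5}$, then $\Delta=O_p(n^{-3/10})$ and $|\mathcal M|\le\#\{i:|\epsilon_i|\le\Delta\}=O_p(n^{7/10})$. The bound (11) is then $O_p(n^{-1/10})$ for every selected unit vector $c$ with $\max_i|c_i|=O(n^{-1/2})$.

## 5. NUMERICAL RESULTS

Table 1 evaluates $J_\tau/I$ from (3). The entries are asymptotic constants, not simulation results. Each is the relative size of an independent validation sample that would give the same local power.

*Table 1. Fraction of the Fisher Information Left by the Fit*

| Error law | $\tau=.1$ | $\tau=.3$ | $\tau=.5$ |
|---|---|---|---|
| Normal | .658 | .424 | .363 |
| Logistic | .730 | .370 | .250 |
| $t_3$ | .825 | .373 | .189 |

For the normal median the fraction is $1-2/\pi$. The interval from Theorem 5 is then at most 1.66 times as long as the naive interval centered at $\sum c_iy_i$, which ignores selection.

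The $t_3$ density is not log-concave, so for that row the finite-sample guarantee concerns homogeneity. For the double exponential median, which lies outside Assumption A, formula (3) gives 0, because the sign is already the efficient score.

## 6. CONCLUSION

The responses that a KQR path never reaches can serve as a validation sample. Their conditional law is explicit, and it yields finite-sample tests after tuning by SIC or GACV. Under the conditions of Section 4, these tests extract all the information that the fit has left.

The method has three limits. The path must stop short of interpolation, or no response remains unread. The hypothesis must come from the reports, and a scatterplot of the raw data is not covered. Finally, by Theorem 4(b), the null hypothesis must constrain more than the fitted quantile.

Lemma 1 uses only convexity and a locally determined rule for breaking ties. Sections 2 and 3 therefore also apply to quantile regression with other convex penalties, such as the $L_1$ and total variation penalties, if ties are broken by minimum Euclidean norm. We do not know how to obtain short finite-sample conditional confidence intervals when the error law is unknown.

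## APPENDIX: PROOFS

### Proof of Lemma 1

For each $i$, either $y_i'=y_i$, or the two residuals have the same strict sign. The objectives for $y$ and $y'$ therefore differ by a constant in a neighborhood of $(\hat\beta_0,\hat f_1)$. This pair is a local minimizer for $y'$, and by convexity a global one.

All minimizers share $\hat f_1$. If a smaller intercept were optimal for $y'$, convexity would give optimal intercepts arbitrarily close to $\hat\beta_0$ from below. These would also be optimal for $y$, contradicting the choice of $\hat\beta_0$. ∎

### Proof of Lemma 2

Equality of $W$ implies (6). Conversely, let $y'$ satisfy (6). For each $\omega\in\Omega(y)$, the residuals of $y$ and $y'$ from $\hat f_\omega$ have the same signs. By Lemma 1, the fit and its three sets are unchanged. The sum of positive residuals is

$$\sum_{\mathcal U}\{y_i-\hat f_\omega(x_i)\}+\sum_{\mathcal M}\{y_i-\hat f_\omega(x_i)\}_+,$$

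which is also unchanged, and likewise for the negative residuals. By (4), $\Omega(y')=\Omega(y)$. The envelopes therefore agree, and so does $W$.

For the last assertion, let $y^\circ$ be the point of $C(W)$ at which $y_i^\circ-b_i$ is constant on $\mathcal U$ and $y_i^\circ-a_i$ is constant on $\mathcal D$. It is a Borel function of $W$, and a function constant on $C(W)$ can be evaluated there. The same arguments apply without the sums, with the two constants set to $1$ and $-1$. ∎

### Proof of Theorem 1

Fix disjoint sets $U$ and $D$. Let the linear map $V(y)$ list the coordinates outside $U\cup D$ and the sums over $U$ and $D$. Lebesgue measure factors as $dv\,\nu_v(dy)$, where $\nu_v$ is a constant multiple of Lebesgue measure on $\{V=v\}$.

By Lemma 2, the part of $\{V=v\}$ on which $(\mathcal U,\mathcal D)=(U,D)$ is a disjoint union of sets $C(W)$. These sets are nonempty and relatively open, so there are at most countably many.

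For a bounded Borel function $\psi$, let $\bar\psi(W)$ be its average over $C(W)$ with respect to $\prod_ip_i(y_i)\,\nu_v(dy)$. This average is defined almost surely, and it is Borel in $W$ by (6) and Fubini's theorem. For any bounded Borel $G$, the integrals of $\psi G(W)$ and $\bar\psi(W)G(W)$ against this measure agree on each $C(W)$. Summing over these sets, integrating over $v$, and summing over $(U,D)$ gives $E(\psi\mid W)=\bar\psi(W)$.

For the second assertion, delete the sums from $V$. ∎

### Proof of Lemma 3

Condition on $W$, so that the regions, offsets and thresholds are constants. Conditioning further on the blocks restricts the density in Theorem 1. The coordinates within blocks must satisfy their threshold inequalities, which imply the corresponding inequalities in (6). The remaining inequalities involve only coordinates outside the blocks.

Each block lies within $\mathcal U$ or within $\mathcal D$. Permuting its $e$ values therefore preserves both sums and acts isometrically on the affine hull of $C(W)$. For a finite group of measure-preserving maps, the conditional probabilities on an orbit are proportional to the density. Ties within a block have probability 0. The density vanishes at inadmissible arrangements and otherwise factors over the blocks as stated. ∎

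### Proof of Lemma 4

Consider $A^+$, with values $v_1<\dots<v_m$. Let $Q_0$ be the uniform law on admissible arrangements, and let $Q_1$ be the law in Lemma 3. Write $i_k$ for the index that receives $v_k$. Given $i_1,\dots,i_{k-1}$, the candidates for $i_k$ are

$$N_k=\{i\in A^+:b_i'<v_k\}\setminus\{i_1,\dots,i_{k-1}\}.$$

Their number is $n_k=\#\{i\in A^+:b_i'<v_k\}-(k-1)$. It does not depend on the earlier choices, and it is positive because the observed arrangement is admissible. Choosing uniformly at every step therefore generates $Q_0$.

Under $Q_1$, fix a history of positive probability, and take $i,j\in N_k$ with $z_i<z_j$. Exchanging the values of $i$ and $j$ is a bijection from admissible completions with $i_k=i$ to those with $i_k=j$. By (7), it does not decrease their weights. Hence $j$ is at least as likely as $i$ to receive $v_k$. For every real $t$, it follows that

$$Q_1(z_{i_k}>t\mid i_1,\dots,i_{k-1})\ge\frac{\#\{i\in N_k:z_i>t\}}{n_k}.\tag{A.1}$$

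Under $Q_0$ there is equality.

Couple the two processes by generating $z_{i_k}$ from its conditional quantile function with a common uniform variable. In each process, choose among tied indices according to their conditional probabilities. Let $X_k^r(t)=\#\{l\le k:z_{i_l}>t\}$ in the process with law $Q_r$. We claim that $X_k^1(t)\ge X_k^0(t)$ for all $k$ and $t$.

If the inequality is strict at step $k-1$, it holds at step $k$. If there is equality at step $k-1$, the numerator in (A.1), namely

$$\#\{i\in A^+:b_i'<v_k,\ z_i>t\}-X_{k-1}^r(t),$$

is the same in both processes. By (A.1) and the coupling, an increment under $Q_0$ then forces an increment under $Q_1$. This proves the claim.

Integrating over $t$ shows that the partial sums $s_k=\sum_{l\le k}z_{i_l}$ are at least as large under $Q_1$ as under $Q_0$. They are equal at $k=m$. The result follows from

$$\sum_kz_{i_k}\varphi(v_k)=s_m\varphi(v_m)-\sum_{k<m}s_k\{\varphi(v_{k+1})-\varphi(v_k)\}.$$

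For $A^-$, replace $(e,z,\varphi)$ by $(-e,-z,-\varphi(-\,\cdot))$. This preserves (7), the statistic and the monotonicity of $\varphi$. ∎

### Proof of Theorem 2

Given $\mathcal G$, each function $\varphi$ and each reference distribution is fixed. In a null region, Lemmas 3 and 4 show that $Z$ is stochastically no larger than its reference distribution. Under homogeneity the two laws coincide for every $\varphi$. Thus $\Pr(P\le\alpha\mid\mathcal G)\le\alpha$.

By Lemma 3, the p values of different regions are independent given $\mathcal G$. The Benjamini–Hochberg procedure has false discovery rate at most $\alpha$ for independent p values whose null members are stochastically no smaller than uniform (Benjamini and Yekutieli 2001). Taking expectations given $W$ proves both assertions. ∎

### Proof of Theorem 3

Let $L=\sup|\ell'|$. Taylor's theorem gives

$$\Big|\log\frac{p(v-t)}{p(v)}-t\ell(v)\Big|\le\frac{Lt^2}2.\tag{A.2}$$

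Since $E\{p(\epsilon-t)/p(\epsilon)\}=1$, we obtain $Ee^{t\ell(\epsilon)}\le e^{Lt^2/2}$. Thus $\ell(\epsilon)$ is sub-Gaussian. Expanding the same identity at $t=0$ gives $E\ell(\epsilon)=0$ and $E\ell'(\epsilon)=I$. Also $E\{\ell(\epsilon)1(\pm\epsilon>0)\}=\pm p(0)$, which yields $J(0,0)=J_\tau$.

Put $\eta_i=e_i-\mu=\epsilon_i+\delta_i$, $t_-=a'-\mu$ and $t_+=b'-\mu$. Then $|t_\pm|\le\Delta+\max_A|\delta_i|$. After discarding an event of arbitrarily small probability, we may assume that $|t_\pm|$ and $|A|^{1/2}\max_A|\delta_i|$ are bounded by a constant.

*Step 1: Empirical moments.* Fix a member of the list that obeys this bound on $\delta$. Let $w_i$ be any of

$$|A|^{-1},\quad |A|^{-1/2}z_i,\quad |A|^{-1/2}\delta_i,\quad z_i^2,\quad z_i\delta_i,\quad\delta_i^2.$$

Each is $O(|A|^{-1})$. For $k=0,1,2$, consider

$$\sup_t\Big|\sum_Aw_i\Big[\ell(\eta_i)^k1(\eta_i>t)-E\{\ell(\epsilon)^k1(\epsilon>t)\}\Big]\Big|.\tag{A.3}$$

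For fixed $t$, the bracketed variables are independent and uniformly subexponential, and their means tend to 0 uniformly. By Bernstein's inequality, a deviation of any fixed size has probability at most $2e^{-c|A|}$ for some $c>0$ and all large $n$. Splitting $w_i$ and $\ell^k$ into positive and negative parts gives sums that are monotone in $t$, with continuous centering terms. A finite grid therefore controls the supremum.

A union bound over the list now shows that (A.3) is $o_p(1)$ for the selected hypothesis. The same holds for lower tails. The same union bound gives $\max_A\ell(\eta_i)^2/|A|=o_p(1)$. The case $k=0$ also proves $\hat\mu-\mu=o_p(1)$, which justifies the remark after the theorem because $\ell$ is Lipschitz.

Now condition on $\mathcal G$. By the subsequence criterion for convergence in probability, it suffices to treat deterministic sequences along which the errors in Step 1 and (9) tend to 0. We may also assume that $t_\pm$, $\gamma$ and $\sum\delta_i^2$ converge. Write $J>0$ for the limit of $J(t_-,t_+)$.

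*Step 2: The reference law.* The thresholds are constant, so the reference law $Q_0$ permutes the values $\eta_i$ uniformly within each block. For a vector $w$ with block means $\bar w^\pm$, define

$$Z(w)=\sum_\pm\sum_{A^\pm}(w_i-\bar w^\pm)\ell(\eta_i).$$

This differs from the uncentered sum by a constant. Its $Q_0$ variance is $\sum_\pm s_\pm^2\sum_{A^\pm}(w_i-\bar w^\pm)^2$, where $s_\pm^2$ is the sample variance of $\ell(\eta_i)$ in $A^\pm$.

Let $w$ be a fixed linear combination of $z$ and $\delta$. Then $\sum_Aw_i=0$, and Step 1 shows that this variance is $J\sum_Aw_i^2+o(1)$. Moreover, $\max|w_i|\max|\ell(\eta_j)|\to0$.

A centered linear permutation statistic is asymptotically normal when its largest possible summand is negligible relative to its standard deviation (Hoeffding 1951). We apply this in each block; a block whose variance tends to 0 contributes nothing. Thus $(Z(z),Z(\delta))$ has a centered normal limit, with first variance $J$ and covariance $J\gamma$.

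By (9) and the same variance formula, the centered version of (8) differs from $Z(z)$ by $o_p(1)$ under $Q_0$.

*Step 3: The true law.* By Lemma 3, the true conditional law $Q_1$ has density proportional to $\prod p(\eta_i-\delta_i)$ with respect to $Q_0$. We have

$$\log p(\eta-\delta)=\log p(\eta)+\delta\ell(\eta)-\tfrac12\delta^2\ell'(\eta)+O(|\delta|^3).$$

The sum of the first terms is invariant under permutations. The sum of the quadratic terms is bounded and has $Q_0$ variance $O(\sum\delta_i^4)=o(1)$. Also $\sum|\delta_i|^3\to0$. Hence

$$dQ_1/dQ_0\propto\exp\{Z(\delta)+R\},\tag{A.4}$$

where $R$ is bounded and tends to 0 in $Q_0$ probability.

We next check uniform integrability. In one block, write the contribution to $Z(\delta)$ as $\sum w_i\xi_i$, with centered weights $w_i$ and centered, permuted values $\xi_i$. The coordinates of a uniform permutation are negatively associated. Hence the expectation of a product of nonnegative functions of distinct coordinates, all monotone in the same direction, is at most the product of their expectations (Joag-Dev and Proschan 1983).

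Separate the positive and negative weights by the Cauchy–Schwarz inequality, and use $e^u\le1+u+u^2$ for $|u|\le1$. For large $n$ this gives

$$E_{Q_0}e^{2\sum w_i\xi_i}\le\prod_i\big(E_{Q_0}e^{4w_i\xi_i}\big)^{1/2}\le\exp\Big(8\,E_{Q_0}\xi_1^2\sum_iw_i^2\Big)=O(1).$$

The blocks are independent, so the exponential in (A.4) is bounded in $L_2(Q_0)$. We may therefore pass to the limit in (A.4), including its normalizing constant.

Tilting the normal limit from Step 2 shows that the centered statistic converges under $Q_1$ to $N(J\gamma,J)$. Its reference law converges to $N(0,J)$. This proves (10) given $\mathcal G$. The normal approximation in (10) is a function of $W$, so bounded convergence proves (10) given $W$. Finally, $\Delta=o_p(1)$ implies $t_\pm=o_p(1)$. ∎

### Proof of Theorem 4

Let $\Pr_1$ be the true law, and put $\eta_i=e_i-\mu$. Split the score as $\ell=\ell_1+\ell_2$, where

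$$\ell_1(\eta)=\frac{p(0)}{\tau(1-\tau)}\{1(\eta>0)-(1-\tau)\}.$$

This is the conditional mean of the score given the sign. Under the density $p$, the two parts are therefore uncorrelated, with variances $I_1=p(0)^2/\{\tau(1-\tau)\}$ and $J_\tau$. Put $X=\sum_A\delta_i\ell_1(\eta_i)$ and $Y=\sum_A\delta_i\ell_2(\eta_i)$.

(a) Under the null law $\Pr_0$, the $\eta_i$, $i\in A$, are iid with density $p$. The likelihood ratio satisfies

$$\Lambda=\frac{d\Pr_1}{d\Pr_0}=\exp\{X+Y-\gamma_0^2I/2+o_p(1)\}.$$

The pair $(X,Y)$ converges to independent centered normal variables with variances $\gamma_0^2I_1$ and $\gamma_0^2J_\tau$. The limit of $\Lambda$ is positive with mean 1. Hence $\Lambda$ is uniformly integrable, and the two laws are mutually contiguous.

It follows that the truncation points $\hat f_\omega(x_i)-g_i-\mu$ tend to 0 uniformly on $A$, in $\Pr_0$ probability. By the second part of Theorem 1, the $\eta_i$ are independent given $\mathcal F$. For $i\in\mathcal E$ the sign of $\eta_i$ is known. For the other indices it agrees with the sign of the residual, with conditional probability tending to 1 uniformly. Thus $\operatorname{var}_0(X\mid\mathcal F)=o_p(1)$, and

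$$\hat X:=E_0(X\mid\mathcal F)=X+o_p(1).$$

Set $G=\exp(\hat X-\gamma_0^2I_1/2)$ and $H=\exp(Y-\gamma_0^2J_\tau/2)$. Each moment of $G$ and $H$ is bounded in $n$, by sub-Gaussianity and Jensen's inequality. Consequently $E_0|\Lambda-GH|\to0$.

Let $0\le\psi\le1$ be a test with $E_0(\psi\mid\mathcal F)\le\alpha$. For any $k>0$, we have $\psi H\le k\psi+(H-k)_+$. Because $G$ is $\mathcal F$-measurable,

$$E_1\psi\le k\alpha\,E_0G+E_0\{G(H-k)_+\}+o(1).$$

The limits of $G$ and $H$ are independent with mean 1. Take $k$ to be the upper $\alpha$ quantile of the limit $H_\infty$ of $H$. The right side then converges to

$$E\{H_\infty1(H_\infty>k)\}=\Phi(\gamma_0J_\tau^{1/2}-u_\alpha).$$

(b) Let $F$ be the distribution function of $\epsilon$. Define a new null law by multiplying the true density $p(\eta-\delta_i)$ by $\tau/F(-\delta_i)$ on $\eta\le0$, and by $(1-\tau)/\{1-F(-\delta_i)\}$ on $\eta>0$. Every $e_i$, $i\in A$, now has $\tau$-quantile $\mu$.

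Put $\delta_i'=\{F(0)-F(-\delta_i)\}/p(0)=\delta_i+O(\delta_i^2)$. The likelihood ratio of the true law to this null law is

$$\prod_A\{1+\delta_i'\ell_1(\eta_i)\}=\exp\{X-\gamma_0^2I_1/2+o_p(1)\}.$$

Under the new null law the signs are iid, and the densities are uniformly bounded near 0. The arguments in (a) for contiguity and for $\hat X=X+o_p(1)$ therefore apply again. They give $E_1\psi=E_0(\psi G)+o(1)\le\alpha+o(1)$. ∎

### Proof of Theorem 5

By Theorem 1, the $\tilde y_i$ are independent given $W$. For $i\in\mathcal U$, the variable $r=y_i-b_i$ has density proportional to $p(r+t)$ on $r>0$, where $t=b_i-f^*(x_i)$ and $|t|\le\Delta\le1$.

By (A.2) and sub-Gaussianity, the first two moments of $\ell(r)$ are twice continuously differentiable in $t\in[-1,1]$. Its third absolute moment is bounded, and its variance is bounded away from 0. At $t=0$, its mean is $m_+$, and differentiation under the integral shows that the derivative of the mean is $-v_+$. Therefore

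$$E(\tilde y_i\mid W)=b_i-t+O(t^2)=f^*(x_i)+O(\Delta^2),\qquad \operatorname{var}(\tilde y_i\mid W)=\frac{1+O(\Delta)}{v_+}.$$

The same calculation applies on $\mathcal D$. On $\mathcal M$, the value $\tilde y_i$ is fixed and lies within $\Delta$ of $f^*(x_i)$.

The sum in (11) thus has conditional mean $O(\Delta^2\sum_i|c_i|+\Delta\sum_{\mathcal M}|c_i|)$. Its variance is $s^2\{1+O(\Delta)\}$ and is at least a constant times $s^2$. The Berry–Esseen theorem bounds the error of its normal approximation by $C\max_i|c_i|/s$. Correcting the mean and the variance gives the other terms. ∎

### Proof of Lemma 5

(a) For $u=\beta+u_1$, put $N(u)=\sum_iu(x_i)^2+\lambda_0\|u_1\|_{\mathcal H_K}^2$. The definition of $S$ gives

$$\sup_{N(u)\le1}\Big\{\sum_iv_iu(x_i)\Big\}^2=v^\top Sv,\qquad v\in\mathbb R^n.\tag{A.5}$$

In particular, $u(x_i)^2\le hN(u)$. Fix a large constant $M$ and set $t^2=M(d+\lambda_1B^2)$, so that $ht^2\to0$. Define

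$$G(u)=\sum_i\{\rho_\tau(\epsilon_i-u(x_i))-\rho_\tau(\epsilon_i)\},\qquad \Gamma=\sup_{N(u)\le t^2}|G(u)-EG(u)|.$$

The check function is 1-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, thm. 4.12) bound $E\Gamma$ by four times the expected supremum of $|\sum_i\sigma_iu(x_i)|$, where the $\sigma_i$ are independent random signs. By (A.5), $E\Gamma\le4t\sqrt d$.

For large $n$ and $N(u)\le t^2$, continuity of $p$ gives $EG(u)\ge p(0)\sum_iu(x_i)^2/4$. For every $\lambda\in[\lambda_0,\lambda_1]$,

$$\frac\lambda2\big(\|f_1^*+u_1\|_{\mathcal H_K}^2-\|f_1^*\|_{\mathcal H_K}^2\big)\ge\frac{\lambda_0}4\|u_1\|_{\mathcal H_K}^2-\lambda_1B^2.$$

Put $c=\min\{p(0),1\}/4$. On $N(u)=t^2$, the objective at $f^*+u$ therefore exceeds its value at $f^*$ by at least $ct^2-\lambda_1B^2-\Gamma$. If $M\ge2/c$, Markov's inequality shows that this bound is positive with probability at least $1-8/(c\sqrt M)$.

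On that event, convexity gives $N(\hat f_\omega-f^*)<t^2$ simultaneously for all $\lambda\in[\lambda_0,\lambda_1]$. Hence $\Delta^2\le ht^2$.

(b) For an explored fit, put $u_i=\hat f(x_i)-f^*(x_i)$. The reproducing property gives $\max_iu_i-\min_iu_i\le2\kappa(B+B')$.

By our choice of intercept, the $\lceil n\tau\rceil$th smallest residual $\epsilon_i-u_i$ is 0. The order statistic $\epsilon_{(\lceil n\tau\rceil)}$ therefore lies between $\min_iu_i$ and $\max_iu_i$. It is $o_p(1)$ and does not depend on the fit, which proves the bound. ∎
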